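# Compressive Phase Retrieval From Partial Fourier Magnitudes Via the Divisors of the Signal Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse signal of length $n$ is determined by $2k$ of its Fourier coefficients. When only magnitudes are observed, the known guarantees ask for order $k^2$ frequencies, and this rate has been used as a lower limit for compressive phase retrieval. We ask how many Fourier magnitudes are needed to determine all the others, for every $k$-sparse complex signal. Up to a logarithm and constant rescalings of $k$, the answer is $\min\{n,k^2,kD\}$, where $D$ is the largest divisor of $n$ not exceeding $k^2$. For prime $n$ and $k\le n^{1/2-\varepsilon}$, $O(k)$ random frequencies suffice. For powers of two, no choice of frequencies beats order $\min\{n,k^2\}$. Once $k\ge2\sqrt n+3$, not one frequency can be omitted, whatever $n$ is. We also show that worst-case stability and the semidefinite relaxation CPRL need an essentially quadratic number of measurements even at prime lengths.

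## 1 Introduction

The partial Fourier transform is the standard linear model of compressive sensing. For $x\in\mathbb C^n$, indexed by $\mathbb Z_n$, one observes
$$
\hat x(\omega)=\sum_{j\in\mathbb Z_n}x_je^{-2\pi ij\omega/n}
$$
on a set $\Omega\subset\mathbb Z_n$ of $N$ frequencies. If $\|x\|_0\le k$, then $2k$ consecutive frequencies determine $x$, for every $n$.

In compressive phase retrieval (CPR) the data are $b_\omega=|\hat x(\omega)|^2$, and one seeks
$$
\min_z\|z\|_0\quad\text{subj. to}\quad|\hat z(\omega)|^2=b_\omega,\quad\omega\in\Omega.\tag{1}
$$
Ohlsson, Yang, Dong and Sastry (2011) introduced the semidefinite relaxation CPRL for such problems. Their Figure 1 divides the sampling rates into three regions. The lowest, region III, lies under the curve $k^2\log(4n/k^2)$, and their text regards CPR as unsolvable there. The curve, however, comes from a sufficient condition for random Fourier dictionaries. This suggests our question: *How far into region III can the number of Fourier magnitudes be reduced without losing information about any $k$-sparse signal?*

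Let $N_*(n,k)$ be the least number of frequencies that loses no information (Definition 1). Let $D(y)$ be the largest divisor of $n$ not exceeding $y$. Our main result is that, for $6\le k\le n$,
$$
\tfrac1{24}\min\{n,\;k^2,\;kD(k^2/16)\}\;\le\;N_*(n,k)\;\le\;\min\{n,\;2k^2,\;CkD(4k^2)\log n\},\tag{2}
$$
where $C$ is an absolute constant. In the following cases we remove the logarithm.

| Length and sparsity | $N_*(n,k)$ |
|---|---|
| $n$ prime, $k\le n^{1/2-\varepsilon}$ | $\Theta_\varepsilon(k)$ |
| $n=dp$, $p\ge k^{2+\varepsilon}$ prime, $d\le k^2/16$ | $\Theta_\varepsilon(k\min\{d,k\})$ |
| $n$ a power of two | $\Theta(\min\{n,k^2\})$ |
| any $n$, $k\ge2\sqrt n+3$ | exactly $n$ |

The cost of losing the phase therefore ranges from a constant factor to a factor of order $k$, and it is set by the factorization of $n$.

### 1.1 Background

The rate $O(k^2\log(4n/k^2))$ is due to Moravec, Romberg and Baraniuk (2007). Ohlsson and Eldar (2013) give the count $2(k^2-k+1)$ for a class of real, collision-free signals, and the survey of Bendory, Beinert and Eldar (2017) also records $O(k^2)$. These bounds treat the autocorrelation as an arbitrary vector with about $k^2$ nonzero entries. We know of no earlier subquadratic guarantee that covers all sparse signals, and of no superlinear lower bound that covers all frequency sets.

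Linear rates are known for other dictionaries. In particular, $4k-2$ generic complex measurement vectors suffice (Akçakaya and Tarokh, 2013; Wang and Xu, 2013). A genericity argument says nothing about the finitely many partial Fourier matrices.

Whether the full power spectrum determines a sparse signal up to shift, conjugate reflection and global phase is a separate problem; see Bendory and Edidin (2020). We study only the loss caused by subsampling. Every uniqueness result among $k$-sparse signals for full data transfers to the frequency sets found here.

Our upper bounds combine the uncertainty principles of Tao (2005) and Meshulam (2006) with a degree count in the manner of the test sequences of Heintz and Schnorr (1980). Our lower bound has two classical precursors. One is the Dirac comb, which is extremal in the uncertainty principle of Donoho and Stark (1989). The other is the difference set of Singer (1938), whose power spectrum is constant away from one frequency. Both need a special modulus. The construction in Section 5.1 works for every modulus.

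## 2 CPR via Partial Fourier Dictionaries

For $x,z\in\mathbb C^n$ write $\Delta_{x,z}=|\hat x|^2-|\hat z|^2$.

**Definition 1 (Determining Set).** A set $\Omega\subset\mathbb Z_n$ is *$k$-determining* if, for all $k$-sparse $x,z\in\mathbb C^n$, the vanishing of $\Delta_{x,z}$ on $\Omega$ implies its vanishing on $\mathbb Z_n$. The least size of such a set is $N_*(n,k)$.

If $\Omega$ is $k$-determining and $x$ is $k$-sparse, then (1) has exactly the solutions it would have with all $n$ magnitudes. If $\Omega$ is not $k$-determining, it confuses two signals with different power spectra. Such signals are not related by any of the usual ambiguities.

A function on $\mathbb Z_n$ is the transform of a $k$-sparse signal exactly when it is a linear combination of at most $k$ characters. We then say that it *has at most $k$ terms*. The autocorrelation $r_x(h)=\sum_lx_{l+h}\bar x_l$ satisfies $\hat r_x=|\hat x|^2$. Hence, for $k$-sparse $x$ and $z$,
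$$
\Delta_{x,z}\text{ has at most }2k(k-1)+1\le2k^2\text{ terms}.\tag{3}
$$
A Vandermonde determinant shows that a function with $s$ terms and $s$ consecutive zeros vanishes identically. This gives the familiar bound
$$
N_*(n,k)\le\min\{n,2k^2\}.\tag{4}
$$

A set $S\subset\mathbb Z_n$ is *Sidon* if the differences $j-l$, for distinct $j,l\in S$, are all different. Sidon sets exist in every size up to $c\sqrt n$, for an absolute constant $c>0$ (Erdős and Turán, 1941).

**Example 2 (One Missing Frequency).** Let $n=101$ and $t=e^{2\pi i\omega/101}$, and put
$$
V=i(1+t)+\sum_{j=0}^{10}t^j,\qquad U=t^5\Big(1-i\sum_{j=1}^9t^{-11j}\Big).
$$
The signals defined by $\hat x=V+iU$ and $\hat z=V-iU$ are 20-sparse. At $\omega=0$ their squared magnitudes are $409$ and $5$. At the other 100 frequencies $V$ is a real multiple of $U$ (Lemma 5), so the magnitudes agree.

## 3 Stability for Noisy Data

Definition 1 concerns exact data. We first show that no choice of $n$ allows a rate far below $k^2$ to be stable for all signals.

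**Theorem 3 (Worst-Case Noise Amplification).** *Let $k\ge5$, $\ell=\lfloor(k-1)/4\rfloor$, and $1\le|\Omega|=N<n$. There are $k$-sparse $x,z$ with $|\hat x|,|\hat z|\le1$ such that*
$$
\max_{\mathbb Z_n}|\Delta_{x,z}|=1,\qquad\max_\Omega|\Delta_{x,z}|\le2e^{-\ell/\sqrt N}.
$$

*Proof of Theorem 3.* Put $\alpha=N^{-1/2}$ and $a=\lceil\sqrt N\rceil$. With $T_{2\ell}$ the Chebyshev polynomial, consider the Dolph–Chebyshev window
$$
P(\theta)=\frac{T_{2\ell}\big(\cos(\theta/2)/\cos(\alpha/2)\big)}{T_{2\ell}\big(1/\cos(\alpha/2)\big)}.
$$
It is a real trigonometric polynomial of degree $\ell$, and $|P|\le P(0)=1$. For $0\le\beta<\pi/2$ we have
$$
T_{2\ell}(\sec\beta)\ge\tfrac12(\sec\beta+\tan\beta)^{2\ell}\ge\tfrac12e^{2\ell\beta}.
$$
Hence $|P(\theta)|\le2e^{-\ell\alpha}$ for $\alpha\le|\theta|\le\pi$.

The largest cyclic gap in $\Omega$ has length $g\ge\max\{2,n/N\}$. Some $\omega_0$ therefore has distance at least $\lfloor g/2\rfloor\ge n/(3N)$ from $\Omega$. Write $\theta=2\pi(\omega-\omega_0)/n$, reduced to $[-\pi,\pi]$, so that $|\theta|\ge1/N$ on $\Omega$. Define
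$$
\hat x=\tfrac12\big(P(\theta)+P(a\theta)\big),\qquad\hat z=\tfrac12\big(P(\theta)-P(a\theta)\big).
$$
Both have at most $4\ell+1\le k$ terms. Also $\Delta_{x,z}=P(\theta)P(a\theta)$, which equals 1 at $\omega_0$.

Let $\omega\in\Omega$. If $|\theta|\ge\alpha$, the first factor is at most $2e^{-\ell\alpha}$ in modulus. Otherwise $\alpha\le a|\theta|\le2$, and the second factor obeys the same bound. ∎

Thus any uniform guarantee for the power spectrum whose noise amplification is polynomial in $k$ requires $N\gtrsim\min\{n,k^2/\log^2k\}$.

## 4 Computational Aspects

For a matrix $X$, put $r_X(h)=\sum_lX_{l+h,l}$. With a Fourier dictionary, CPRL reads
$$
\min_{X\succeq0}\ \operatorname{Tr}X+\lambda\|X\|_1\quad\text{subj. to}\quad\hat r_X(\omega)=b_\omega,\quad\omega\in\Omega.\tag{5}
$$
Jaganathan, Oymak and Hassibi (2013) discuss the failure of this relaxation to recover $x$ from Fourier data. One might still hope that it completes the power spectrum. A standard perturbation argument shows that even this takes a quadratic number of measurements.

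**Theorem 4 (Limit of CPRL).** *Suppose $\hat x$ has no zeros and $N<\|r_x\|_0/2$. For every $\lambda\ge0$, (5) has a minimizer $X$ with $r_X\ne r_x$.*

*Proof of Theorem 4.* Minimizers exist because the objective is coercive on the semidefinite cone. Among matrices with $r_X=r$, the objective is at least $r(0)+\lambda\|r\|_1$. The circulant matrix $C(r)=(r(j-l)/n)_{j,l}$ attains this value, and it is positive semidefinite exactly when $\hat r\ge0$.

The real even functions $\tau$ on the support of $r_x$ form a space of dimension greater than $N$, and $\widehat{\tau r_x}$ is real for each of them. So some $\tau\ne0$ has $\widehat{\tau r_x}=0$ on $\Omega$. For small $|\epsilon|$, the matrix $C((1+\epsilon\tau)r_x)$ is feasible and its objective is affine in $\epsilon$. For one sign of $\epsilon$ it is therefore at least as good as every matrix with $r_X=r_x$. ∎

A signal with Sidon support and one dominant entry has nonvanishing transform and $\|r_x\|_0=k^2-k+1$. The linear rates below are thus properties of (1) that the relaxation (5) does not share.

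## 5 Analysis

The analysis has three parts. The first proves the lower bound in (2). The second proves the upper bound and treats prime lengths. The third gives one frequency set that works for infinitely many lengths.

### 5.1 Analysis Using Residue Classes

We construct two sparse signals whose power spectra differ on a single residue class.

**Lemma 5 (Isolating a Class).** *Let $d\mid n$ and $c\in\mathbb Z_d$, and let $K$ be a positive odd integer. There are functions $V,U$ on $\mathbb Z_n$, with at most $K$ and $\lfloor d/K\rfloor+1$ terms respectively, such that*
$$
\operatorname{Im}\big(V(\omega)\overline{U(\omega)}\big)=\begin{cases}d,&\omega\equiv c\pmod d,\\0,&\text{otherwise.}\end{cases}
$$

*Proof of Lemma 5.* Write $d=qK+r$ with $0\le r<K$, and let $t=e^{2\pi i(\omega-c)/d}$. Since $d\mid n$, each power of $t$ is a constant multiple of a character of $\mathbb Z_n$. Define
$$
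V=\sum_{j=0}^{K-1}t^j+i\sum_{j=0}^{r-1}t^j,\qquad U_0=1-i\sum_{j=1}^qt^{-jK},\qquad U=t^{(K-1)/2}U_0.
$$
The numbers of terms are as claimed. As $t^d=1$, we have $t^{-qK}=t^r$, and so
$$
(t^K-1)U_0=(t^K-1)+i(t^r-1)=(t-1)V.
$$
If $t\ne1$, division by $t-1$ gives
$$
V=\Big(\sum_{|j|\le(K-1)/2}t^j\Big)U.
$$
The bracket is real, so $V\bar U$ is real. If $t=1$, then $V\bar U=(K+ir)(1+iq)$, whose imaginary part is $qK+r=d$. ∎

**Theorem 6 (Bound on $N_*$ From Below).** *Let $\Omega$ be $k$-determining and let $d\mid n$.*

*(a) If $k\ge2\sqrt d+3$, then $\Omega$ meets every residue class modulo $d$. In particular, $\Omega=\mathbb Z_n$ if $k\ge2\sqrt n+3$.*

*(b) If $k\ge6$ and $d\le k^2/16$, then $|\Omega|\ge\min\{n,\;k\min\{k,d\}/24\}$.*

*Proof of Theorem 6.* Consider a class $c$ modulo $d$ that is not contained in $\Omega$. Let $\Omega_c$ be its intersection with $\Omega$, and let $m=|\Omega_c|$. The real function
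$$
W(\omega)=\prod_{\nu\in\Omega_c}\Big(1-\cos\frac{2\pi(\omega-\nu)}n\Big)
$$
has at most $2m+1$ terms and vanishes exactly on $\Omega_c$. Take $U,V$ from Lemma 5, and set $\hat x=V+iWU$ and $\hat z=V-iWU$. Then
$$
\Delta_{x,z}=4W\operatorname{Im}(V\bar U)
$$
vanishes on $\Omega$, but not at the points of the class that lie outside $\Omega$. So $x$ and $z$ cannot both be $k$-sparse. Counting terms gives
$$
K+(2m+1)\big(\lfloor d/K\rfloor+1\big)>k\quad\text{for every odd }K\ge1.\tag{6}
$$

For (a), choose an odd $K\in[\sqrt d,\sqrt d+2)$. If $m=0$, the left side of (6) is at most $2\sqrt d+3\le k$, a contradiction. The last assertion is the case $d=n$.

For (b), let $K$ be the largest odd integer not exceeding $k/2$. Then $K\ge k/3$, and (6) yields
$$
2m+1>y:=\frac{k^2}{2(3d+k)}.
$$
The hypotheses give $y\ge(3/8+1/3)^{-1}>1$. Hence $m\ge1$ and $3m\ge2m+1>y$. Every class therefore contains at least $\min\{n/d,y/3\}$ points of $\Omega$. Sum over the $d$ classes and use $3d+k\le4\max\{d,k\}$. ∎

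Part (a) explains when the curve of Ohlsson et al. is a true lower limit. Let $n$ be a power of two and $k=\lfloor n^\theta\rfloor$, with $0<\theta<1/2$ fixed. We may take $d$ of order $k^2$. By the coupon collector theorem, independent random frequencies need $(1-o(1))\,d\log d$ draws to meet all classes. This is of order $k^2\log(4n/k^2)$.

### 5.2 Analysis Using Uncertainty Principles

Let $f\ne0$ be a function on $\mathbb Z_n$ with exactly $s$ terms. We use three published bounds on its support.

- Always, $|\operatorname{supp}f|\ge n/s$ (Donoho and Stark, 1989).
- If $n$ is prime, $|\operatorname{supp}f|\ge n+1-s$ (Tao, 2005).
- If $d_1<d_2$ are consecutive divisors of $n$ and $d_1\le s\le d_2$, then $|\operatorname{supp}f|\ge n(d_1+d_2-s)/(d_1d_2)$ (Meshulam, 2006).

These bounds show that a random frequency is likely to detect any one nonzero $\Delta_{x,z}$. To detect all of them at once, we use the fact that they depend on only $O(k)$ parameters.

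We need Bézout's inequality in the following form (Heintz, 1983). If $Y\subset\mathbb C^M$ is an irreducible variety and $F$ is a polynomial of degree at most $\delta$, where $\delta\ge1$, then the degrees of the irreducible components of $Y\cap\{F=0\}$ sum to at most $\delta\deg Y$.

**Lemma 7 (Random Equations).** *Let $(F_\omega)_{\omega\in I}$ be a finite family of polynomials on $\mathbb C^M$ of degree at most $\delta$, and let $\mathcal P\subset\mathbb C^M$ be any set. Suppose each point of $\mathcal P$ is a zero of $F_\omega$ for at most $\rho|I|$ indices $\omega$, where $\rho\le1$. Draw $\omega_1,\dots,\omega_N$ independently and uniformly from $I$, with $N\ge M$. The probability that $F_{\omega_1},\dots,F_{\omega_N}$ have a common zero in $\mathcal P$ is at most*
$$
(e\delta N/M)^M\rho^{N-M}.
$$

*Proof of Lemma 7.* For $J\subset\{1,\dots,N\}$ we define a family $\mathcal C_J$ of irreducible varieties. Put $\mathcal C_\emptyset=\{\mathbb C^M\}$. If $j=\max J$, let $\mathcal C_J$ consist of the components of $Y\cap\{F_{\omega_j}=0\}$, for $Y\in\mathcal C_{J\setminus\{j\}}$. The family $\mathcal C_J$ depends only on $(\omega_j)_{j\in J}$. Its degrees sum to at most $\delta^{|J|}$, so it has at most $\delta^{|J|}$ members.

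Suppose $p\in\mathcal P$ is a common zero. Start with $J=\emptyset$ and $Y=\mathbb C^M$, and go through $j=1,\dots,N$. Whenever $F_{\omega_j}$ does not vanish identically on $Y$, add $j$ to $J$ and replace $Y$ by a component of $Y\cap\{F_{\omega_j}=0\}$ that contains $p$. Each replacement lowers the dimension. We end with $|J|\le M$ and a variety $Y\in\mathcal C_J$ that meets $\mathcal P$ and on which all $N$ polynomials vanish.

Now fix $J$ with $|J|\le M$, and condition on $(\omega_j)_{j\in J}$. In each $Y\in\mathcal C_J$ that meets $\mathcal P$, select one point of $\mathcal P$. The other $N-|J|$ polynomials all vanish at that point with probability at most $\rho^{N-M}$. The result follows from a union bound and $\sum_{j\le M}\binom Nj\le(eN/M)^M$. ∎

To apply the lemma, fix $S,T\subset\mathbb Z_n$ of size $k$ and let $\zeta=e^{2\pi i/n}$. Consider the following quadratics in $4k$ variables:
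$$
F_\omega(u,u',v,v')=\sum_{j,l\in S}u_ju'_l\zeta^{(l-j)\omega}-\sum_{j,l\in T}v_jv'_l\zeta^{(l-j)\omega}.
$$
For $x,z$ supported in $S,T$ we have $F_\omega(x,\bar x,z,\bar z)=\Delta_{x,z}(\omega)$. Let $\mathcal P$ consist of those points $(x,\bar x,z,\bar z)$ for which $\Delta_{x,z}\not\equiv0$.

Suppose every nonzero $\Delta_{x,z}$ vanishes on at most a fraction $\rho$ of $\mathbb Z_n$. Summing over $S$ and $T$, we find that $N\ge4k$ independent uniform frequencies satisfy
$$
\Pr(\Omega\text{ is not }k\text{-determining})\le\binom nk^2\Big(\frac{eN}{2k}\Big)^{4k}\rho^{N-4k}.\tag{7}
$$

**Theorem 8 (Recoverability at Every Length).** *There is an absolute constant $C$ such that (2) holds for all $6\le k\le n$. Moreover, $O(kD(4k^2)\log n)$ independent uniform frequencies are $k$-determining with probability at least $1-n^{-k}$.*

*Proof of Theorem 8.* The lower bound is Theorem 6(b). In view of (4), it remains to prove the statement about random frequencies.

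Put $D=D(4k^2)$. By (3), a nonzero $\Delta_{x,z}$ has $s\le2k^2$ terms. If $s\le D$, its support has size at least $n/D$. If $s>D$, the next divisor $d_2$ of $n$ exceeds $4k^2\ge2s$. Meshulam's inequality then gives a support of size at least
$$
\frac{n(d_2-s)}{Dd_2}\ge\frac n{2D}.
$$
So (7) holds with $\rho=1-1/(2D)$.

Take $N=\lceil C_0kD\log n\rceil$, so that $N/k\le2C_0n^2$. The logarithm of the right side of (7) is at most
$$
2k\log n+4k\log(eC_0n^2)-\tfrac12C_0k\log n+2k.
$$
This is at most $-k\log n$ when the absolute constant $C_0$ is large enough. ∎

At prime lengths, the rows of the Fourier matrix come close to the count $4k-2$ for generic measurement vectors.

**Theorem 9 (Recoverability at Prime Lengths).** *Let $n$ be prime, and fix $0<\theta<1/2$.*

*(a) Let $\gamma>6+2\theta/(1-2\theta)$. There is $c>0$ such that, for all large $n$ and all $k\le n^\theta$, $\lceil\gamma k\rceil$ independent uniform frequencies are $k$-determining with probability at least $1-n^{-ck}$.*

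*(b) For all large $n$ and $3\le k\le n^\theta$, we have $N_*(n,k)\ge4k-O(\log k)$.*

*(c) If $k\le0.7\sqrt n$, then $N_*(n,k)=O(k\log n)$.*

*Proof of Theorem 9.* By (3) and Tao's inequality, a nonzero $\Delta_{x,z}$ has fewer than $2k^2$ zeros. So (7) holds with $\rho=2k^2/n$.

For (a), use $\binom nk\le(en/k)^k$. The $k$th root of the right side of (7) is at most
$$
C_\gamma(n/k)^2(k^2/n)^{\gamma-4}=C_\gamma n^{6-\gamma}k^{2\gamma-10}\le C_\gamma n^{6-\gamma+\theta(2\gamma-10)}.
$$
The condition on $\gamma$ says exactly that the last exponent is negative.

For (b), take a Sidon set $S$ of size $k$, and regard its elements as integers in $[0,n)$. Let $H$ be the space of signals supported in $S$ with $\sum_jx_j=\sum_jjx_j=0$. It has dimension $k-2$, and each of its nonzero members has at least three nonzero entries.

If nonzero $x,z\in H$ have the same power spectrum, the Sidon property gives $x_j\bar x_l=z_j\bar z_l$ for $j\ne l$. The supports then agree, and the ratios $\eta_j=z_j/x_j$ satisfy $\eta_j\bar\eta_l=1$ for $j\ne l$. With at least three indices, all ratios are equal and unimodular. A $k$-determining set therefore identifies every member of $H$ up to a global phase. Heinosaari, Mazzarella and Wolf (2013) proved that this takes at least $4m-O(\log m)$ intensity measurements in $\mathbb C^m$.

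For (c), we have $\rho\le0.98$. The right side of (7) is then less than 1 for $N=\lceil C_0k\log n\rceil$ with $C_0$ large. ∎

If $k\to\infty$ and $k=n^{o(1)}$, parts (a) and (b) give
$$
(4-o(1))k\le N_*(n,k)\le(6+o(1))k.
$$
Part (c) and Theorem 6(a) show an abrupt change. As $k$ grows from $0.7\sqrt n$ to $2\sqrt n+3$, the number of magnitudes needed rises from $O(\sqrt n\log n)$ to all $n$.

### 5.3 Analysis Using Galois Conjugation

The logarithm in (2) comes from counting supports. It can be avoided by treating the positions of the nonzero entries as further variables. To keep the degrees small we must then sample from a short interval, and so we need to count the zeros there.

**Lemma 10 (Zeros in a Short Interval).** *Suppose every prime factor of $n>1$ exceeds the integer $L$. A nonzero function on $\mathbb Z_n$ with $s$ terms has fewer than $2s^2$ zeros in $\{0,\dots,L-1\}$.*

*Proof of Lemma 10.* Let $\xi_1,\dots,\xi_s$ be distinct $n$th roots of unity, and let $Z\subset\{0,\dots,L-1\}$ have at least $2s^2$ elements. For a unit $a$ modulo $n$, put $E_a=(\xi_j^{a\omega})_{\omega\in Z,\,j\le s}$. We must show that $E_1$ has rank $s$. The matrices $E_a$ are Galois conjugates, so they all have the same rank.

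Let $a$ be a uniformly random unit. If $\eta$ is an $n$th root of unity of order $h>1$, then $\mathbb E\,\eta^a=\mu(h)/\varphi(h)$, with $\mu$ and $\varphi$ the Möbius and Euler functions. This has modulus at most $1/L$.

For $j\ne l$ and distinct $\omega,\omega'\in Z$, the root $(\xi_l/\xi_j)^{\omega-\omega'}$ differs from 1, because $\omega-\omega'$ is coprime to $n$. Expanding the squared off-diagonal entries gives
$$
\mathbb E\,\Big\|\frac{E_a^HE_a}{|Z|}-I\Big\|_F^2\le s(s-1)\Big(\frac1{|Z|}+\frac1L\Big)\le\frac{2s(s-1)}{|Z|}<1.
$$
Hence $E_a^HE_a$ is invertible for some $a$. ∎

**Theorem 11 (One Set for Many Lengths).** *Let $k\ge3$ and $L=16k^5$. Draw $64k$ integers independently and uniformly from $\{0,\dots,L-1\}$. With probability at least $1-(2e/k^2)^{8k}>0$, they form a $k$-determining set simultaneously for all $n>1$ whose prime factors exceed $L$.*

*Proof of Theorem 11.* In the $8k$ variables $u_j,u'_j,w_j,w'_j$, $1\le j\le2k$, define
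$$
F_\omega=\sum_{j,l\le k}u_ju'_l(w_jw'_l)^\omega-\sum_{j,l>k}u_ju'_l(w_jw'_l)^\omega,\qquad0\le\omega<L.
$$
The degrees are at most $2L=(2k)^5$.

A pair of $k$-sparse signals of length $n$ gives a point as follows. The $u_j$ list $k$ entries of $x$ that cover its support, followed by $k$ such entries of $z$. An entry at position $h$ has $w_j=e^{-2\pi ih/n}$. The primed variables are the complex conjugates. At this point $F_\omega=\Delta_{x,z}(\omega)$.

Let $\mathcal P$ consist of these points, for all admissible $n$ and all pairs with $\Delta_{x,z}\not\equiv0$. By (3) and Lemma 10, we may take $\rho=8k^4/L=1/(2k)$. Lemma 7 bounds the failure probability by
$$
\big(8e(2k)^5\big)^{8k}(2k)^{-56k}=(2e/k^2)^{8k}.\qquad∎
$$

Every rate between linear and quadratic now occurs.

**Corollary 12 (Intermediate Rates).** *Let $k\ge6$ and $n=dm$ with $d\le k^2/16$. Suppose that $m$ is a prime with $m\ge k^{2+\varepsilon}$, or that $m>1$ has no prime factor up to $16k^5$. Then $N_*(n,k)=\Theta(k\min\{d,k\})$, with constants depending at most on $\varepsilon$.*

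*Proof of Corollary 12.* Since $n\ge k^2$, the lower bound follows from Theorem 6(b).

For each $0\le c<d$, the function $\nu\mapsto\hat x(c+d\nu)$ on $\mathbb Z_m$ has at most $k$ terms. Placing a $k$-determining subset of $\mathbb Z_m$ in each residue class gives $N_*(dm,k)\le d\,N_*(m,k)$. Theorem 9(a) or Theorem 11 gives $N_*(m,k)=O(k)$. The finitely many primes too small for Theorem 9(a) are covered by $N_*(m,k)\le m$. Combine this with (4). ∎

## 6 Conclusion and Discussion

We have determined, up to a logarithm and constant rescalings of $k$, how many Fourier magnitudes carry the whole power spectrum of every $k$-sparse signal. At prime lengths, exact CPR remains possible deep inside region III, down to a constant multiple of $k$ measurements. At powers of two, order $\min\{n,k^2\}$ measurements are needed by every method. Worst-case stability and CPRL keep an essentially quadratic cost even at prime lengths.

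Several points remain open. We do not know whether the logarithm in (2) can always be removed, or where the constant for primes lies between 4 and 6. The upper bounds cover real signals, but the lower bounds use complex ones. Finally, the linear-size frequency sets are random, and we give no efficient decoder for them.
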